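\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsfonts,amssymb,amsmath,amsthm,hyperref}
\usepackage[margin=.9in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\Var}{{\rm Var}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\PP}{\mathbb P}
\newcommand{\wF}{\widehat F}
\newcommand{\wD}{\widehat\Delta}

\begin{document}
\allowdisplaybreaks
\title{Wilcoxon-Mann-Whitney Effects for Clustered Data:\\ Unbiased and Efficient Inference under Informative Cluster Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Harrar (2022) gave an unbiased estimator of the Wilcoxon-Mann-Whitney effect for clustered data with informative cluster size, and a central limit theorem for clusters of bounded size. When complete and incomplete clusters occur together, its variance can exceed the attainable variance by an arbitrarily large factor, and reweighting the clusters does not remove the loss. We construct an exactly unbiased estimator and prove a central limit theorem with the smallest possible variance, together with ratio consistency of a variance estimator. No bound or moment condition on cluster sizes is needed, and no smoothness. The results rest on a finite-sample inequality that holds for non-identically distributed clusters and any degree of imbalance. With $J$ strata and effective sample size $N$, the variance exceeds that of the best bounded correction of total variation $B$ by $O((JB)^{2/3}N^{-5/3})$. No estimator improves the order of this remainder in $N$, $J$ or $B$.
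\end{abstract}

\section{Introduction}\label{sec:intro}

Two groups are often compared through the Wilcoxon-Mann-Whitney (WMW) effect
\[
p=P(X_1<X_2)+\tfrac12P(X_1=X_2)=\int F_1\,dF_2,
\]
where $X_1\sim F_1$ and $X_2\sim F_2$ are independent. Distribution functions are normalized throughout, so that a jump is counted by one half. With clustered data, a cluster is called complete if it has members in both groups and incomplete otherwise. Its size is informative if it is related to the outcomes. The relevant $F_g$ is then the law of an observation obtained by drawing first a cluster and then one of its members in group $g$.

\citet{DS2005} tested $F_1=F_2$ in this setting by the within-cluster resampling of \citet{HSW2001}. \citet{LHNO2010} and \citet{CKH2021} estimated $p$ by weighted rank statistics when size is ignorable, and \citet{KHLB2012} did so for partially paired data. \citet{LH2022} proposed an unbiased estimator $\widetilde p$ for informative cluster size. Their main theorem states that $\widetilde p$ is asymptotically normal when cluster sizes are bounded. Among later papers, \citet{F2026} treat win statistics in cluster-randomized trials with non-informative sizes that have $2+\delta$ moments, and \citet{T2026} treats $U$-statistics with growing clusters. \citet{CL2026} obtain efficient covariate-adjusted estimators under informative size. They assume that sizes have finite support and that whole clusters are assigned to one group, so there are no complete clusters.

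These results leave open how accurately $p$ can be estimated from a mixture of complete and incomplete clusters. The present paper answers this question and strengthens the theorem of \citet{LH2022} in three ways.
\begin{itemize}
\item[(a)] We give a family of unbiased estimators $\check p$, with finite-sample bounds on the normal approximation and on the error of the variance estimator. Cluster sizes are unrestricted. The family contains $\widetilde p$, and that case recovers the earlier theorem under a variance condition that its proof requires.
\item[(b)] For every fixed distribution of the clusters, $\check p$ attains the local asymptotic minimax variance among all estimators.
\item[(c)] The second-order term in our variance bound has the minimax order.
\end{itemize}

The idea of gaining efficiency from shared marginal distributions is well established for random vectors. \citet{BRW1991} treat known marginals and \citet{PS2005} equal marginals. The closest work is \citet{B2024}, who describes the efficiency bound for a mean under incomplete data by a variational problem of the same kind as \eqref{eq:bound} below. \citet{KWBN2024} improve $U$-statistics with unlabeled data. Here the sampling unit is a pair of random distributions with arbitrarily many atoms, and only their expectations are constrained. We assume no densities and no restriction on dependence within clusters, in either the upper or the lower bound. Our construction uses sample splitting \citep{S1986} and least squares under a total variation constraint \citep{MG1997}. Its analysis uses the offset symmetrization of \citet{LRS2015}.

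Section \ref{sec:motivation} gives motivating examples. Section \ref{sec:estimation} defines the estimator. Section \ref{sec:test} contains the limit theorems and lower bounds, and Section \ref{sec:conclusion} concludes. Proofs are in the Supplementary Material that follows the references.

\section{Efficiency Loss and Degeneracy}\label{sec:motivation}

The estimator $\widetilde p$, recalled in \eqref{eq:ptilde}, weights a cluster in group $g$ by the fraction of its members that belong to that group. Take $k$ single observations from each group and $k$ pairs with Spearman correlation $\gamma$, and let $F_1=F_2$ be continuous. If the pairs receive total weight $\lambda$ in each group, the asymptotic variance is $\{(1-\lambda)^2+\lambda^2(1-\gamma)\}/(6k)$. For $\widetilde p$ we have $\lambda=1/3$, whereas the best value is $1/(2-\gamma)$. The two variances are
\[
\frac{5-\gamma}{54k}\qquad\text{and}\qquad\frac{1-\gamma}{6(2-\gamma)k}.
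\]
Their ratio is about $5$ at $\gamma=0.9$ and is unbounded as $\gamma\to1$.

Better weights are not enough in general. Let the outcome $X$ in group 1 be uniform on $\{0,1\}$, let the outcome $Y$ in group 2 take values in $\{-1,2\}$, and put $y=I(Y=2)$. Take $k$ pairs in which $y$ equals $X$ except for an independent flip of probability $\epsilon$. Add $k$ incomplete clusters, each consisting of $m$ independent copies of $X$. Then $p=1/2$. Every weighted WMW estimator is a weighted mean of the $y$'s and has variance at least $1/(4k)$. The unbiased estimator
\[
\bar y-\bar X_{\rm complete}+\bar X_{\rm incomplete}
\]
has variance $(4\epsilon+1/m)/(4k)$. The gain comes from comparing two estimates of $F_1$. Our estimator learns the best comparison of this kind from the data.

Finally, a normal limit needs a condition on the variance of the estimator. Take $n$ pairs with $X$ uniform on $\{1,3\}$ and $Y=X+1$. With $\varepsilon_i=X_i-2$,
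\[
\widetilde p=\frac34+\frac1{4n(n-1)}\sum_{i\ne j}\varepsilon_i\varepsilon_j,
\qquad\text{so that}\qquad 4n(\widetilde p-p)\stackrel d\to\chi_1^2-1 .
\]
Conditions 3.1--3.3 of \citet{LH2022} hold here, since $F_1$ and $F_2$ are non-degenerate, but their projection terms $W_i$ are constant. Their proof uses $\sum_i\Var(W_i)\to\infty$, and we read their theorem as including this assumption.

\section{Estimation}\label{sec:estimation}

Let $\xi_1,\dots,\xi_n$ denote the clusters, including their sizes. Let $R_g$ be the nonrandom set of clusters that have members in group $g$. For $i\in R_g$, let $\wF_{gi}$ be the empirical distribution of those members. We write $F\phi=\int\phi\,dF$, and set $\psi_1=1-F_2$ and $\psi_2=F_1$, so that $p=F_1\psi_1=F_2\psi_2$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Weighted Estimators}

Let $w_{gi}\ge0$ be nonrandom weights that vanish outside $R_g$ and satisfy $\sum_iw_{gi}=1$. Define
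\begin{equation}\label{eq:ptilde}
\widetilde p=\frac1D\sum_{i\ne j}w_{1i}w_{2j}\int\wF_{1i}\,d\wF_{2j},\qquad D=1-\sum_iw_{1i}w_{2i}.
\end{equation}
\citet{LH2022} take $w_{1i}\propto1-\alpha_i$ and $w_{2i}\propto\alpha_i$, where the fraction $\alpha_i$ of cluster $i$ that lies in group 2 is treated as fixed. If these fractions are random, one may use equal weights on $R_g$. Under Condition \ref{cond:model} below, the H\'ajek projection of $\widetilde p-p$ is $\sum_iL_i$, where
\begin{equation}\label{eq:L}
L_i=\sum_{g}v_{gi}(\wF_{gi}-F_g)\psi_g,\qquad v_{gi}=w_{gi}(1-w_{3-g,i})/D .
\end{equation}
Note that $\sum_iv_{gi}=1$.

\subsection{Proposed Estimator}

Fix disjoint strata $S_1,\dots,S_J\subset\{1,\dots,n\}$ of even sizes $n_1,\dots,n_J\ge2$. All clusters in $S_t$ must contain the same set $\cG_t$ of groups. The basic choice consists of the complete clusters and the two kinds of incomplete clusters. It can be refined, for example by study center. A cluster, such as an odd one out, may be left outside all strata. Put
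\[
r_g=\sum_{t:\,g\in\cG_t}n_t,\qquad N=\min\Big\{r_1,\ r_2,\ 1/\max_{g,i}w_{gi}\Big\}.
\]
Thus $N$ is the effective number of clusters in the smaller group. We assume $N\ge2$.

Choose $0\le b\le B$. Let $\cF$ be the set of arrays $f=(f_{gt}:g\in\cG_t,\ t\le J)$ of functions on $\mathbb R$ such that
\[
\sup|f_{gt}|\le b,\qquad {\rm TV}(f_{gt})\le B,\qquad\sum_{t:\,g\in\cG_t}n_tf_{gt}\equiv0\quad(g=1,2),
\]
where TV denotes total variation. For any array $f$, define
\[
c_i(f)=\sum_{g\in\cG_t}\frac1{r_g}\wF_{gi}f_{gt}\quad\text{for }i\in S_t,
\]
and $c_i(f)=0$ for clusters outside the strata. For $f\in\cF$, the sum $\sum_ic_i(f)$ contrasts estimates of the same distributions and has mean zero. Adding it to $\widetilde p$ changes the variance of the projection to
\[
V(f)=\sum_{i=1}^n\Var\{L_i+c_i(f)\}.
\]
Our benchmark is $V_\cF=\min_{f\in\cF}V(f)$. The estimator is built in three steps.
\begin{enumerate}
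\item Pair the clusters within each stratum in a fixed way. By independent fair coins, send one member of each pair to $I_1$ and the other to $I_2$.
\item For $k=1,2$, let $G_g^{(k)}$ be the average of $\wF_{gi}$ over $I_k\cap R_g$. For $i\in I_k$, obtain $\widehat L_i$ from \eqref{eq:L} by substituting $G^{(k)}_1,G^{(k)}_2$ for $F_1,F_2$, also inside $\psi_g$. Use $k=1$ for clusters outside the strata.
\item Let $(\widehat f^{(k)},\widehat\beta^{(k)})$ minimize
\[
\sum_{i\in I_k}\{\widehat L_i+c_i(f-\beta)\}^2
\]
over $f\in\cF$ and arrays of constants with $|\beta_{gt}|\le b$. Put $\widehat h^{(k)}=\widehat f^{(k)}-\widehat\beta^{(k)}$.
\end{enumerate}
Only the values of $f_{gt}$ at the group-$g$ observations in $I_k$ enter Step 3, so it is a finite convex quadratic program. We take the solution of least Euclidean norm and extend it by step functions. The proposed estimator is
\begin{equation}\label{eq:pcheck}
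\check p=\widetilde p+\sum_{i\in I_2}c_i(\widehat f^{(1)})+\sum_{i\in I_1}c_i(\widehat f^{(2)}).
\end{equation}

\subsection{Properties of the Estimator}

All error bounds are expressed through
\[
\rho=N^{-2}+(1+b)^{4/3}(JB)^{2/3}N^{-5/3}.
\]
The distributions, weights and strata, as well as $b$ and $B$, may change with $n$.

\begin{condition}\label{cond:model}
The clusters are independent, and $E\wF_{gi}=F_g$ for all $i\in R_g$ and $g=1,2$.
\end{condition}

\begin{condition}\label{cond:var}
$V_\cF/\rho\to\infty$ as $n\to\infty$.
\end{condition}

Condition \ref{cond:model} is the property on which the unbiasedness proof of \citet{LH2022} rests. The expectation also averages over the sizes. Sizes may therefore be random, unbounded and dependent on the outcomes, and the joint law may differ from cluster to cluster. Strata should not be formed from realized sizes that are informative, because the condition would then fail given the strata. Condition \ref{cond:var} excludes the last example of Section \ref{sec:motivation}. It holds if $NV_\cF$ is bounded away from zero, $N\to\infty$ and $(1+b)^2JB=o(N)$.

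\begin{proposition}\label{prop:main}
Under Condition \ref{cond:model}, the following hold for every sample size.
\begin{itemize}
\item[(i)] $E(\check p)=p$.
\item[(ii)] $\Var(\check p)\le V_\cF+C\rho$.
\item[(iii)] $V_\cF\le V(0)\le\Var(\widetilde p)$. If $b>0$, the first inequality is strict unless, for every $g$ and $x$, the average $n_t^{-1}\sum_{i\in S_t}{\rm Cov}\{L_i,\wF_{gi}(x)\}$ is the same in all strata that contain group $g$.
\end{itemize}
\end{proposition}

\section{Hypothesis Test and Confidence Interval}\label{sec:test}

\subsection{Asymptotic Procedures}

Let $d_W$ denote the Wasserstein distance, that is, the largest difference of expectations over 1-Lipschitz functions.

\begin{theorem}[Asymptotic Normality]\label{thm:clt}
Under Condition \ref{cond:model}, if $V_\cF>0$ then
\[
d_W\Big(\frac{\check p-p}{\sqrt{V_\cF}},\,N(0,1)\Big)\le C\sqrt{\frac{\rho}{V_\cF}} .
\]
If Condition \ref{cond:var} also holds, then $(\check p-p)/\sqrt{V_\cF}\stackrel d\to N(0,1)$ and $\Var(\check p)/V_\cF\to1$.
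\end{theorem}

\begin{theorem}[Ratio Consistency]\label{thm:ratio}
Let
\[
\widehat V=\sum_{i\in I_2}\{\widehat L_i+c_i(\widehat h^{(1)})\}^2+\sum_{i\notin I_2}\{\widehat L_i+c_i(\widehat h^{(2)})\}^2 .
\]
Under Condition \ref{cond:model}, $E(\widehat V^{1/2}-V_\cF^{1/2})^2\le C\rho$. If Condition \ref{cond:var} also holds, then $\widehat V/V_\cF\stackrel p\to1$.
\end{theorem}

Under the two conditions, the interval $\check p\pm z_{1-\alpha/2}\widehat V^{1/2}$ has coverage tending to $1-\alpha$. Rejecting $H_0:p=1/2$ when the interval excludes $1/2$ gives a test of asymptotic level $\alpha$.

The choice $b=B=0$ gives $\check p=\widetilde p$ and $\rho=N^{-2}$. To compare with \citet{LH2022}, use their weights and the basic strata. Then
\[
L_i=\frac{n(W_i-EW_i)}{\sum_{j\ne l}\alpha_j(1-\alpha_l)} .
\]
With $a=\min\{\sum_i\alpha_i,\sum_i(1-\alpha_i)\}$, the denominator is at most $na$, and $N\ge a-2$. Their conditions imply $a\to\infty$, so $N^2V(0)\ge(1-o(1))\sum_i\Var(W_i)$. Hence their Theorem 4.1, read as in Section \ref{sec:motivation}, is a special case of Theorem \ref{thm:clt}.

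\subsection{Efficiency}

\begin{condition}\label{cond:fixed}
The number $J$ is fixed, the strata contain all clusters, and $n_t/n\to\pi_t>0$. The clusters in $S_t$ have the same weights and a common law $P_t$ that does not depend on $n$.
\end{condition}

Evenness of the $n_t$ costs nothing here, since at most $J$ clusters have to be discarded. Define
\begin{equation}\label{eq:bound}
\sigma_*^2=\inf\bigg\{\sum_{t=1}^J\frac1{\pi_t}\Var_{P_t}\Big(\sum_{g\in\cG_t}\wF_g\phi_{gt}\Big):\ \phi_{gt}\in L^2(F_g),\ \sum_{t:\,g\in\cG_t}\phi_{gt}=\psi_g\ \ (g=1,2)\bigg\}.
\end{equation}
Weighted estimators correspond to restricting each $\phi_{gt}$ to multiples of $\psi_g$.

Let $\mathcal N(\epsilon)$ be the set of $Q=(Q_1,\dots,Q_J)$ that satisfy Condition \ref{cond:model}, with their own marginals and effect $p(Q)$, and meet two further requirements. Each $Q_t$ is within total variation distance $\epsilon$ of $P_t$, and it uses only intra-cluster group sizes that can occur under $P_t$. For a sequence $T=(T_n)$ of estimators, put
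\[
\mathcal R_n(T,\epsilon)=\sup_{Q\in\mathcal N(\epsilon)}nE_Q\{T_n-p(Q)\}^2.
\]

\begin{theorem}[Efficiency]\label{thm:eff}
Assume Conditions \ref{cond:model} and \ref{cond:fixed}.
\begin{itemize}
\item[(i)] If $b\to\infty$ and $b^2B=o(n)$, then
\[
\sqrt n(\check p-p)\stackrel d\to N(0,\sigma_*^2),\qquad n\widehat V\stackrel p\to\sigma_*^2,\qquad\lim_{\epsilon\to0}\limsup_{n}\mathcal R_n(\check p,\epsilon)=\sigma_*^2 .
\]
\item[(ii)] For every sequence of estimators $T$ and every $\epsilon>0$, $\liminf_n\mathcal R_n(T,\epsilon)\ge\sigma_*^2$.
\end{itemize}
\end{theorem}

Thus a single choice, such as $b=B=\log n$, is efficient at every distribution. If $\sigma_*=0$, part (i) says that $\check p$ converges faster than $n^{-1/2}$. If each group occurs in only one stratum, then $\cF=\{0\}$, and the theorem shows that $\widetilde p$ is itself efficient.

\subsection{Finite Sample Optimality}

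The remainder in Proposition \ref{prop:main}(ii) is the price of learning the correction. It cannot be reduced, even by allowing bias.

\begin{theorem}[Optimal Remainder]\label{thm:second}
Let the sample consist of $J\ge2$ strata, each containing $n/J$ pairs with one observation from each group. Use equal weights on $R_g$, and let $b=1\le B\le n/J$. For $n$ larger than an absolute constant,
\[
c\,\frac{(JB)^{2/3}}{n^{5/3}}\le\inf_T\,\sup\big[E(T-p)^2-V_\cF\big]\le C\,\frac{(JB)^{2/3}}{n^{5/3}} .
\]
The infimum is over all estimators, and the supremum is over all laws that satisfy Condition \ref{cond:model} and are identical within strata. The estimator $\check p$ attains the upper bound. The same statement holds, with $J=2$, for $n/2$ pairs and $n/2$ single observations from group 1.
\end{theorem}

At $B=n/J$ the gap is of order $1/n$. Hence no estimator attains $\sigma_*^2$ uniformly over all distributions. This qualitative phenomenon is known in missing data problems \citep{RR1997}, and Theorem \ref{thm:second} gives its exact order here.

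Uniform efficiency does hold over natural classes. Take the three basic strata, consisting of $n_1$ and $n_2$ single observations and $n_3$ pairs $(X,Y)$, with weights constant within strata. Suppose that the conditional law of each member of a pair is stochastically monotone in the other member. Put $\pi_t=n_t/n$ and $\lambda_g=n_g/(n_g+n_3)$. The first-order conditions for the convex problem \eqref{eq:bound} are met if
\[
\phi_{13}=(1-\lambda_1)\psi_1-\lambda_1E\{\phi_{23}(Y)\mid X=\cdot\},\qquad
\phi_{23}=(1-\lambda_2)\psi_2-\lambda_2E\{\phi_{13}(X)\mid Y=\cdot\}.
\]
The right sides define a contraction in the supremum norm. By the Jordan decomposition, a stochastically monotone kernel does not increase total variation. The fixed point therefore has supremum and total variation at most one. Formula \eqref{eq:phi} below then gives $V_\cF=\sigma_*^2/n$ for $b=B=3n/\min_tn_t$. So, for comparable stratum sizes, $\Var(\check p)\le\sigma_*^2/n+O(n^{-5/3})$ uniformly over all such distributions.

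\section{Summary and Conclusion}\label{sec:conclusion}

The marginal assumption that makes $\widetilde p$ unbiased also supplies many statistics with mean zero. Adding a fitted one preserves unbiasedness, reduces the asymptotic variance to the information bound, and leaves a remainder of minimax order. None of the error bounds involves the cluster sizes.

There are limits to these results. A gain requires that some group occur in more than one stratum. The confidence interval is justified only under Condition \ref{cond:var}. The constants have not been evaluated and no simulations are reported, so the practical choice of $b$ and $B$ in small samples remains to be studied.

\newpage
\appendix
\begin{center}{\Large Supplementary Material}\end{center}

\section{Proofs}

We use the following published results.
\begin{itemize}
\item[(T1)] The empirical distribution function $\wF$ of $m$ independent observations from $F$ satisfies $P(\|\wF-F\|_\infty>u)\le2e^{-2mu^2}$ \citep{M1990}.
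\item[(T2)] For any probability measure $Q$, the monotone functions $\mathbb R\to[0,1]$ can be covered by at most $e^{C/u}$ balls of radius $u$ in $L^2(Q)$ \citep[Theorem 2.7.5]{VW1996}.
\item[(T3)] Let $\mathcal T\subset\mathbb R^m$ contain $0$, lie in the Euclidean ball of radius $r$ about $0$, and have covering numbers $K(u)$. For independent random signs $\varepsilon_i$, the $L^2$ norm of $\sup_{z\in\mathcal T}|\sum_i\varepsilon_iz_i|$ is at most $C\int_0^r\sqrt{\log K(u)}\,du$ \citep[Section 2.2]{VW1996}.
\item[(T4)] If the $e_i$ are independent and centered with $\sum_iEe_i^2=1$, then $d_W(\sum_ie_i,N(0,1))\le\sum_iE|e_i|^3$ \citep{G2010}.
\item[(T5)] Let a one-parameter family be locally asymptotically normal at $\theta=0$, with rate $\sqrt n$ and information $I>0$. Let $p(\theta)$ be differentiable at $0$. Then all estimators satisfy
\[
\lim_{K\to\infty}\liminf_n\sup_{|\theta|\le K/\sqrt n}nE_\theta\{T_n-p(\theta)\}^2\ge p'(0)^2/I
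\]
\citep[Theorem 3.11.5]{VW1996}.
\end{itemize}

\subsection{Auxiliary Results}

Condition \ref{cond:model} is assumed throughout. Since $D\ge1-1/N\ge1/2$, we have $v_{gi}\le2/N$ and $\sum_iv_{gi}^2\le2/N$. Bilinearity gives
\[
\widetilde p-p=\sum_iL_i+U,\qquad U=\frac1D\sum_{i\ne j}w_{1i}w_{2j}\int(\wF_{1i}-F_1)\,d(\wF_{2j}-F_2).
\]
Each integral is bounded by $2$ in absolute value, and has conditional mean zero given either of its two clusters. Terms belonging to different unordered pairs are therefore orthogonal. It follows that $U$ is orthogonal to every function of a single cluster, and that
\begin{equation}\label{eq:U}
EU=0,\qquad EU^2\le C\sum_iw_{1i}^2\sum_jw_{2j}^2\le CN^{-2}.
\end{equation}

By Helly's selection theorem and dominated convergence, $V$ has a minimizer $f^*\in\cF$. Let $\cH$ be the convex set of arrays $f-\beta$ used in Step 3. Put
\[
h^*_{gt}=f^*_{gt}-F_gf^*_{gt},\qquad e_i=L_i+c_i(h^*),\qquad \Delta_i=\Delta_i(h)=c_i(h-h^*)\quad(h\in\cH).
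\]
The $e_i$ are independent and centered, and $\sum_iEe_i^2=V_\cF$. Also
\begin{equation}\label{eq:M}
|e_i|,\ |\Delta_i|\le M:=8(1+b)/N,\qquad M^2\le C\rho,
\end{equation}
where the last inequality uses $b\le B$.

For a family $\varphi=(\varphi_i(\xi_i))_i$, write
\[
\PP_n\varphi=\sum_{i\in I_1}\varphi_i,\qquad \PP\varphi=E\,\PP_n\varphi=\frac12\sum_{i\in I_1\cup I_2}E\varphi_i .
\]
When $\varphi$ involves a random $h$, the operator $\PP$ is applied with $h$ held fixed. For $h=f-\beta$ we have $\sum_iE\{L_i+c_i(h)\}^2\ge V(f)\ge V_\cF$, with equality at $h^*$. Convexity of $\cH$ then gives
\begin{equation}\label{eq:vi}
\PP(e\Delta)\ge0\quad\text{for all }h\in\cH.
\end{equation}

\begin{proposition}\label{prop:plug}
The quantity $\Xi=\sum_i(\widehat L_i-L_i)^2$ satisfies $E\Xi\le CN^{-2}$.
\end{proposition}

\begin{proof}
Let $\delta=\max_{g,k}\|G_g^{(k)}-F_g\|_\infty$. Condition on the coins, and draw one group-$g$ member at random from each cluster in $I_k\cap R_g$. This produces $r_g/2$ independent observations from $F_g$. Given the data, the expectation of their empirical distribution is $G_g^{(k)}$. Jensen's inequality and (T1) yield $E\delta^2\le C/N$.

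The substitution in Step 2 changes $\wF_{gi}\psi_g$ by at most $\delta$ and $F_g\psi_g$ by at most $2\delta$. Hence $|\widehat L_i-L_i|\le3\delta(v_{1i}+v_{2i})$, and $\Xi\le C\delta^2/N$.
\end{proof}

\begin{proposition}\label{prop:offset}
For constants $|\kappa_1|,|\kappa_2|\le6$, let
\[
\Omega(\kappa_1,\kappa_2)=\sup_{h\in\cH}\big\{(\PP-\PP_n)(\kappa_1e\Delta+\kappa_2\Delta^2)-\PP\Delta^2-\PP_n\Delta^2\big\}.
\]
Then $E\,\Omega(\kappa_1,\kappa_2)\le C\rho$, where the expectation may be read as an outer expectation.
\end{proposition}

\begin{proof}
The case $B=0$ is trivial, so let $B>0$. Each pair of clusters contributes one element $(i,\xi_i)$ to $I_1$, and these random elements are independent. Replace $\PP$ by an independent copy of $\PP_n$, using Jensen's inequality. Then exchange each element with its copy at random. This gives
\begin{equation}\label{eq:sym}
E\,\Omega\le2E\sup_{h\in\cH}\Big\{\sum_{i\in I_1}\varepsilon_i(\kappa_1e_i\Delta_i+\kappa_2\Delta_i^2)-\PP_n\Delta^2\Big\}.
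\end{equation}

Fix the coins and the data, and let $Q_{gt}$ be the average of $\wF_{gi}$ over $S_t\cap I_1$. By Jensen's inequality,
\[
\PP_n\{c(h)-c(h')\}^2\le\sum_{g,t}\frac{n_t}{r_g^2}\|h_{gt}-h'_{gt}\|_{L^2(Q_{gt})}^2\le\frac2N\max_{g,t}\|h_{gt}-h'_{gt}\|^2_{L^2(Q_{gt})}.
\]
There are at most $2J$ components $h_{gt}$, and each is a difference of two monotone functions bounded by $3B$. By (T2), the vectors $(\Delta_i)_{i\in I_1}$ have Euclidean covering numbers at most $e^{A/u}$, where $A=CJB/\sqrt N$.

Let $Z(r)$ be the supremum of the absolute value of the signed sum in \eqref{eq:sym} over those $h$ with $\PP_n\Delta^2\le r^2$. By \eqref{eq:M}, the map $\Delta_i\mapsto\kappa_1e_i\Delta_i+\kappa_2\Delta_i^2$ is $18M$-Lipschitz and vanishes at $0$. So (T3) gives $E_\varepsilon Z(r)^2\le CM^2Ar$.

Put $u_j=2^j(M^2A)^{1/3}$, and split $\cH$ according to whether $(\PP_n\Delta^2)^{1/2}$ lies in $[0,u_0]$ or in $(u_{j-1},u_j]$. Since $(x-y)_+\le x^2/(4y)$ for $y>0$, the supremum in \eqref{eq:sym} is at most
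\[
Z(u_0)+\sum_{j\ge1}\{Z(u_j)-u_{j-1}^2\}_+\le Z(u_0)+\sum_{j\ge1}\frac{Z(u_j)^2}{u_j^2}.
\]
The expectation of the right side is at most $C(M\sqrt{Au_0}+M^2A/u_0)\le C(M^2A)^{2/3}\le C\rho$.
\end{proof}

\begin{proposition}\label{prop:expansion}
We have $\check p-p=\sum_ie_i+\Gamma$, where
\[
E\Gamma=0,\qquad E\Gamma^2\le C\rho,\qquad E\Big(\Gamma\sum_ie_i\Big)\le C\rho.
\]
Moreover, $E\sum_{i\in I_{3-k}}\Delta_i(\widehat h^{(k)})^2\le C\rho$ for $k=1,2$.
\end{proposition}

\begin{proof}
Write $\wD=\Delta(\widehat h^{(1)})$. The first-order condition in Step 3 is $\PP_n\{(e+\wD+\widehat L-L)\wD\}\le0$. Since $2|(\widehat L-L)\wD|\le(\widehat L-L)^2+\wD^2$, it implies
\[
\PP_n(\wD^2+2e\wD)\le\Xi.
\]
For every $h$ we have the identity
\[
\PP(\Delta^2+6e\Delta)=3\PP_n(\Delta^2+2e\Delta)+\big\{(\PP-\PP_n)(6e\Delta+2\Delta^2)-\PP\Delta^2-\PP_n\Delta^2\big\}.
\]
Thus $\PP\wD^2+6\PP(e\wD)\le3\Xi+\Omega(6,2)$. Both terms on the left are nonnegative, by \eqref{eq:vi}. Propositions \ref{prop:plug} and \ref{prop:offset} therefore give
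\begin{equation}\label{eq:risk}
E\,\PP\wD^2\le C\rho,\qquad E\,\PP(e\wD)\le C\rho .
\end{equation}

The set $I_2$ contains half of every stratum. Hence, for fixed coins and fixed $f\in\cF$,
\[
\sum_{i\in I_2}Ec_i(f)=\sum_g\frac1{2r_g}F_g\Big(\sum_tn_tf_{gt}\Big)=0 .
\]
So $\sum_{i\in I_2}c_i(f)$ is unchanged when each term is centered, and centering removes any constants $\beta$. Let $E_i$ denote integration over $\xi_i$ with $\widehat h^{(1)}$ held fixed. We obtain
\[
\sum_{i\in I_2}c_i(\widehat f^{(1)})=\sum_{i\in I_2}c_i(h^*)+\Gamma_1,\qquad\Gamma_1=\sum_{i\in I_2}(\wD_i-E_i\wD_i).
\]
Given the coins and the clusters outside $I_2$, the terms of $\Gamma_1$ are independent and centered. Therefore $E\Gamma_1=0$, and
\[
E\Gamma_1^2\le E\sum_{i\in I_2}\wD_i^2\le2E\,\PP\wD^2\le C\rho,\qquad
E\Big(\Gamma_1\sum_ie_i\Big)=E\sum_{i\in I_2}E_i(e_i\wD_i).
\]
To bound the last expression, note that for every fixed $h$,
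\begin{align*}
\sum_{i\in I_2}E_i(e_i\Delta_i)&=2\PP(e\Delta)-E\{\PP_n(e\Delta)\mid\text{coins}\}\\
&=\PP(e\Delta)+2\PP\Delta^2+E\{(\PP-\PP_n)(e\Delta-\Delta^2)-\PP\Delta^2-\PP_n\Delta^2\mid\text{coins}\}\\
&\le\PP(e\Delta)+2\PP\Delta^2+E\{\Omega(1,-1)\mid\text{coins}\}.
\end{align*}
This holds for all $h$ at once, so we may substitute $\widehat h^{(1)}$. Then \eqref{eq:risk} and Proposition \ref{prop:offset} give $E(\Gamma_1\sum_ie_i)\le C\rho$.

The same bounds hold for $\Gamma_2$, defined by exchanging $I_1$ and $I_2$. Set $\Gamma=U+\Gamma_1+\Gamma_2$. The claims follow from \eqref{eq:U} and the orthogonality of $U$ to each $e_i$.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Parts (i) and (ii) follow from Proposition \ref{prop:expansion}, because
\[
\Var(\check p)=V_\cF+2E\Big(\Gamma\sum_ie_i\Big)+E\Gamma^2 .
\]
For (iii), note that $0\in\cF$ and $\Var(\widetilde p)=V(0)+EU^2$. Suppose that the averages differ between strata $s$ and $t$ for some $g$ and $x$. Let $\chi(y)=I(y<x)+\frac12I(y=x)$. Take $f_{gs}=\theta\chi/n_s$, $f_{gt}=-\theta\chi/n_t$, and all other components zero. This array lies in $\cF$ for small $|\theta|$. The derivative of $V(f)$ at $\theta=0$ is $2/r_g$ times the difference of the two averages. It is not zero, so $0$ is not a minimizer.
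\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
By (T4) and \eqref{eq:M}, the distance from $V_\cF^{-1/2}\sum_ie_i$ to $N(0,1)$ is at most $MV_\cF^{-1/2}$. Adding $V_\cF^{-1/2}\Gamma$ changes it by at most $V_\cF^{-1/2}E|\Gamma|$. Both terms are at most $C(\rho/V_\cF)^{1/2}$. Finally, $|\Var(\check p)^{1/2}-V_\cF^{1/2}|\le(E\Gamma^2)^{1/2}\le C\rho^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratio}]
Let $\Sigma=\sum_ie_i^2$. The triangle inequality in $\mathbb R^n$, with Propositions \ref{prop:plug} and \ref{prop:expansion}, gives $E(\widehat V^{1/2}-\Sigma^{1/2})^2\le C\rho$. If $V_\cF=0$, then $\Sigma=0$ almost surely. Otherwise,
\[
E(\Sigma^{1/2}-V_\cF^{1/2})^2\le\frac{\Var(\Sigma)}{V_\cF}\le\frac{\sum_iEe_i^4}{V_\cF}\le M^2\le C\rho.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
(i) The weights are constant within strata, so $N\ge\min_tn_t$ and $n\rho\to0$. Write $v_{gt}\le1/n_t$ for the common value of $v_{gi}$ on $S_t$. The relation
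\begin{equation}\label{eq:phi}
f_{gt}=r_g(\phi_{gt}/n_t-v_{gt}\psi_g)
\end{equation}
matches arrays satisfying $\sum_tn_tf_{gt}=0$ with arrays satisfying $\sum_t\phi_{gt}=\psi_g$. Under it,
\[
nV(f)=\sum_t\frac n{n_t}\Var_{P_t}\Big(\sum_{g\in\cG_t}\wF_g\phi_{gt}\Big).
\]
Hence $\liminf nV_\cF\ge\sigma_*^2$.

Conversely, $E(\wF_g\phi)^2\le F_g\phi^2$ by Jensen's inequality, so the objective in \eqref{eq:bound} is continuous in $L^2$. For each $g$, approximate all but one of the $\phi_{gt}$ by step functions, and determine the last from the constraint. This shows that the infimum is approached by arrays of bounded variation. For any such array, \eqref{eq:phi} has supremum and total variation bounded in $n$, and so it eventually lies in $\cF$. Thus $nV_\cF\to\sigma_*^2$. The first two assertions follow from Theorems \ref{thm:clt} and \ref{thm:ratio}, with Proposition \ref{prop:main} replacing Theorem \ref{thm:clt} when $\sigma_*=0$.

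For the third assertion, fix one of these arrays $\phi$ and the corresponding $f$. Passing from $P$ to $Q\in\mathcal N(\epsilon)$ changes $\psi_g$ by $O(\epsilon)$ in the supremum norm. All the variables involved are bounded, so $nV(f)$ changes by $O(\epsilon)$, uniformly in $n$. Applying Proposition \ref{prop:main} under $Q$ shows that $\lim_{\epsilon\to0}\limsup_n\mathcal R_n(\check p,\epsilon)$ is at most the objective at $\phi$. Taking the infimum over $\phi$ bounds it by $\sigma_*^2$. Equality follows from (ii).

(ii) We may assume $\sigma_*>0$. Consider the Hilbert space of vectors $s=(s_1,\dots,s_J)$ with $s_t\in L^2(P_t)$ centered, under the inner product $\sum_t\pi_tE_{P_t}(s_ts_t')$. The objective in \eqref{eq:bound} is the squared norm of
\[
\ell(\phi)=\Big(\pi_t^{-1}\sum_{g\in\cG_t}(\wF_g-F_g)\phi_{gt}\Big)_{t\le J}.
\]
Let $s$ be the element of least norm in the closure of the affine set of feasible $\ell(\phi)$. Then $\|s\|^2=\sigma_*^2$ and $\langle s,\ell(\phi)\rangle=\sigma_*^2$ for all feasible $\phi$. In terms of the finite signed measures $\eta_{gt}=E_{P_t}(s_t\wF_g)$, this reads $\sum_{g,t}\eta_{gt}\phi_{gt}=\sigma_*^2$. Add a bounded function to one $\phi_{gt}$ and subtract it from another with the same $g$. We find that $\eta_{gt}=\eta_g$ does not depend on $t$, and hence
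\begin{equation}\label{eq:deriv}
\eta_1\psi_1+\eta_2\psi_2=\sigma_*^2 .
\end{equation}

The measures $(1+\theta s_t)P_t$ thus have common marginals $F_g+\theta\eta_g$. They need not be positive, and truncating $s_t$ would break the marginal constraint. We restore the constraint by adding mass of order $o(\theta^2)$. Put
\[
\delta_t=E_{P_t}(1+\theta s_t)_-\le\theta^2E_{P_t}\{s_t^2I(|\theta s_t|>1)\}=o(\theta^2),\qquad\delta=\sum_t\delta_t.
\]
Let $\zeta_{gt}=E_{P_t}\{(1+\theta s_t)_-\wF_g\}$ if $g\in\cG_t$, and $\zeta_{gt}=\delta_tF_g$ otherwise. Each $\zeta_{gt}$ is a positive measure of mass $\delta_t$. If $\delta>\delta_t$, let $H_t$ be the law of a cluster with fixed sizes that can occur under $P_t$, whose members are independent and have law $\sum_{t'\ne t}\zeta_{gt'}/(\delta-\delta_t)$ in group $g$. Define
\[
Q_{t,\theta}=\frac{(1+\theta s_t)_+P_t+(\delta-\delta_t)H_t}{1+\delta},
\]
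omitting the second term if $\delta=\delta_t$. This is a probability measure. Under it, the mean of $\wF_g$ is
\[
\frac{F_g+\theta\eta_g+\sum_{t'}\zeta_{gt'}}{1+\delta},
\]
which does not depend on $t$. Hence $Q_\theta\in\mathcal N(\epsilon)$ for small $|\theta|$. By bilinearity and \eqref{eq:deriv}, $p(Q_\theta)=p+\theta\sigma_*^2+O(\theta^2)$.

The function $\theta^{-1}\{(1+\theta s_t)_+^{1/2}-1\}$ is dominated by $|s_t|$, so it converges to $s_t/2$ in $L^2(P_t)$. The measure $Q_{t,\theta}$ differs from $(1+\theta s_t)_+P_t$ by $o(\theta^2)$ in total variation, and hence by $o(|\theta|)$ in Hellinger distance. Therefore $Q_{t,\theta}$ is differentiable in quadratic mean at $0$ with score $s_t$. The strata are independent, so the whole sample is locally asymptotically normal with information $\sum_t\pi_tE_{P_t}s_t^2=\sigma_*^2$. Now (T5) gives the bound $\sigma_*^4/\sigma_*^2=\sigma_*^2$.
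\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:second}]
The upper bound is Proposition \ref{prop:main}. For the lower bound we average over random signs, a standard device in such arguments \citep[see][]{RR1997}. Let $c_0\le1/64$ be a small absolute constant, and put
\[
k=\lfloor(B^2n/J)^{1/3}\rfloor,\qquad\lambda=\frac n{Jk}\ge1,\qquad d^2=\frac{c_0}\lambda .
\]
Then $d\le1/8$, $8dk\le B$ and $d^2\ge\frac12c_0(JB/n)^{2/3}$. The constants $C$ below do not depend on $c_0$.

\emph{The family.} Divide $[0,1]$ into $k$ equal cells. For signs $\omega_{tl}$, let $\omega_t(x)$ equal $\omega_{tl}$ on the left half of cell $l$ and $-\omega_{tl}$ on the right half. In stratum $t$, let $X$ be uniform on $[0,1]$ and $Y\in\{-1,2\}$. With $y=I(Y=2)$, set
\[
P(y=1\mid X)=\mu+d\,\omega_t(X),\qquad\mu\in[1/4,3/4].
\]
Condition \ref{cond:model} holds, with $p=\mu$ and $L_i=(y_i-\mu)/n$. Let the signs be independent and uniform. Independently, give $\mu$ the density $q(\mu)=4\cos^2\{2\pi(\mu-1/2)\}$ on $[1/4,3/4]$. Write $\tau=\mu(1-\mu)$ and $\bar\tau=\int\tau q$.

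\emph{The benchmark.} Let $\bar\omega=J^{-1}\sum_t\omega_t$. Take $f_{2t}=0$ and $f_{1t}=-d(\omega_t-\bar\omega)$, extended without further jumps outside $[0,1]$. Then $\sup|f_{1t}|\le2d\le1$ and ${\rm TV}(f_{1t})\le8dk\le B$, so $f\in\cF$. Direct calculation gives $nV(f)=\tau-d^2(1-\int_0^1\bar\omega^2)$. The prior mean of $\int_0^1\bar\omega^2$ is $1/J\le1/2$. So the prior mean of $V_\cF$ is at most
\begin{equation}\label{eq:bench}
\frac{\bar\tau}n-\frac{d^2}{2n}.
\end{equation}

\emph{The information.} Fix $\mu$, integrate out the signs, and let $I(\mu)$ be the Fisher information of the sample. The $y_i$ are independent Bernoulli($\mu$) variables, independent of the signs and the cell labels. They contribute $n/\tau$. The cell labels and the positions within half-cells contribute nothing.

It remains to treat the indicators $\varepsilon_i=\pm1$ of the left or right half. Given the $y_i$ and the labels, the $Jk$ blocks formed by stratum and cell are independent. In a block of $m$ observations, the $\varepsilon_i$ have density
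\[
\Lambda=\frac12\prod_i(1+da_i\varepsilon_i)+\frac12\prod_i(1-da_i\varepsilon_i)=\sum_{|S|\text{ even}}d^{|S|}\prod_{i\in S}a_i\varepsilon_i
\]
with respect to the uniform law. Here $a_i=1/\mu$ if $y_i=1$, and $a_i=-1/(1-\mu)$ otherwise. We have $|a_i|\le4$ and $|\partial_\mu\log|a_i||\le4$.

Put $u=16md^2$. The arithmetic-geometric mean inequality gives $\Lambda\ge(1-16d^2)^{m/2}\ge e^{-u}$. The products $\prod_{i\in S}\varepsilon_i$ are orthonormal under the uniform law, whose expectation we denote by $E_0$. Therefore
\[
E_0(\partial_\mu\Lambda)^2\le\sum_{j\ge2}\binom mj(4j)^2(16d^2)^j\le32u^2e^u .
\]
Since $u=16c_0m/\lambda\le m/(4\lambda)$, the information $E_0\{(\partial_\mu\Lambda)^2/\Lambda\}$ in the block is at most $32u^2e^{2u}\le Cc_0^2e^{m/\lambda}$. The count $m$ is binomial with mean $\lambda\ge1$, so $Ee^{m/\lambda}\le e^{e-1}$. Summing over the blocks gives
\[
I(\mu)\le n/\tau+Cc_0^2Jk=n/\tau+Cc_0nd^2 .
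\]

\emph{The Bayes risk.} We use the weighted van Trees argument \citep{GL1995}. Let $\ell_\mu$ be the likelihood with the signs integrated out. We may assume that $T$ takes values in $[0,1]$. Integration by parts in $\mu$ gives
\[
E\Big\{(T-\mu)\frac{\partial_\mu(\tau q\ell_\mu)}{q\ell_\mu}\Big\}=\bar\tau.
\]
By the Cauchy--Schwarz inequality,
\[
E(T-\mu)^2\ge\frac{\bar\tau^2}{\int\tau^2Iq+\int\{(\tau q)'\}^2/q}\ge\frac{\bar\tau^2}{n\bar\tau+Cc_0nd^2+C}\ge\frac{\bar\tau}n-\frac{Cc_0d^2}n-\frac C{n^2}.
\]
Choose $c_0$ so that $Cc_0\le1/4$, and subtract \eqref{eq:bench}. The prior mean of $E(T-p)^2-V_\cF$ is at least $d^2/(4n)-C/n^2$. For large $n$ this exceeds $c(JB)^{2/3}n^{-5/3}$, and hence so does the supremum.

For the second design, let $n'=n/2$ and apply the construction to the pairs, with $(n,J)$ replaced by $(n',1)$. The single observations are uniform on $[0,1]$ and add no information. In group 1, take the correction $-d\,\omega_1$ for the pairs and $d\,\omega_1$ for the single observations. Since $r_1=2n'$, we get $n'V(f)=\tau-d^2/2$. Thus \eqref{eq:bench} holds with $n'$ in place of $n$, and the rest of the proof is unchanged.
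\end{proof}

\end{document}
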